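\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\def\x{{\bf x}} \def\y{{\bf y}} \def\g{{\bf g}} \def\h{{\bf h}}
\def\bv{{\bf v}} \def\bw{{\bf w}} \def\br{{\bf r}}
\def\mR{{\mathbb R}} \def\mN{{\mathbb N}} \def\mE{{\mathbb E}}
\def\mS{{\mathbb S}} \def\mP{{\mathbb P}}
\def\cG{{\mathcal G}} \def\cM{{\mathcal M}} \def\cB{{\mathcal B}} \def\cN{{\mathcal N}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\topic}[1]{\vspace{.1in}\noindent\underline{\textbf{\emph{#1}}:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{RDT bounds for Wishart and Wigner spectral edges\\ are sharp up to a factor of two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Partially lifted \emph{random duality theory} (RDT) bounds the exponential moments of a spectral edge by those of a simpler random dual. We prove that these bounds can be improved by a factor of at most two. The result is non-asymptotic and holds for every value of the lifting parameter. It covers the largest singular value of a real Gaussian $m\times n$ matrix ($m\geq 2$), its smallest singular value ($m>n$), and the largest GOE eigenvalue. It remains true when an \emph{arbitrary deterministic matrix} is added. Without such a deformation, it remains true when the edge is restricted to an \emph{arbitrary convex cone}. The constant two is optimal, and for the GOE no constant works if a cone and a deformation are combined. As an application, we find the lower tail large deviations rate of the smallest singular value of a Gaussian signal-plus-noise matrix with $m/n\to\alpha>1$. The signal's scaled spectrum must be bounded, and its distribution and minimum must converge. Full rank and outliers are allowed.

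\vspace*{0.25in} \noindent {\bf Index Terms: Wishart/Wigner matrix; Reverse Slepian--Gordon inequality; LDP; RDT}.

\section{Introduction}
\label{sec:intro}

The comparison inequalities of Slepian \cite{Sle62} and Gordon \cite{Gor85} replace a Gaussian matrix in an optimization problem by one or two Gaussian vectors. They show that a rare event for the original (\emph{primal}) problem is no more likely than the corresponding event for the simpler (\emph{dual}) one. They do not say how much is lost in the exchange.

Stojnic \cite{Sto26} recently applied them to exponential moments of the Wishart and Wigner spectral edges. He proved three large deviations upper bounds and found numerically that they coincide with the known large deviations principles (LDPs). He also proposed that the method extends to deformed ensembles. This suggests that the loss is at most $e^{o(n)}$, although the optimization problems are not convex. We show that the loss is at most a factor of $2$, whatever the dimension and whatever the additive deformation.

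\subsection{Relevant prior work}

\topic{Plain LDPs} For the undeformed Gaussian ensembles the edge rates follow from the joint density of the eigenvalues \cite{BDG01,MV09,KP10}. Tilting by spherical integrals handles the largest eigenvalue for many sub-Gaussian entry laws \cite{GH20,CDG23}.

\topic{Deformations} LDPs are known for the GOE plus a matrix of rank one \cite{Mai07}, of full rank \cite{McK21}, and of full rank with an outlier \cite{BG24}. Generalized sample covariance matrices are treated in \cite{HM24}, and polynomials in Gaussian matrices in \cite{GHR26}. These results determine probabilities up to factors $e^{o(n)}$ along convergent sequences of models. The support of the limiting signal-plus-noise spectrum is described in \cite{DS07}.

\topic{Tightness of Gaussian comparisons} The convex Gaussian min-max theorem \cite{TOH15} bounds each primal tail by twice the dual tail when the problem is convex-concave. This locates typical values, but it gives no lower bound on the probability of a rare primal event. Amelunxen and Lotz \cite{AL14} study the comparison bounds for singular values restricted to cones, and relate them to the conic intrinsic volumes of \cite{ALMT14,MT14}.

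\topic{Critical points} The expected Euler characteristic of an excursion set of a centered, unit variance Gaussian field depends only on the metric that the field induces \cite{AT07}. Such expectations have been used to approximate tails of largest eigenvalues \cite{KT08}. Our Lemma \ref{lem:det} uses the determinant cancellation behind that theory. It applies it to the absolute determinant on symmetric matrices of a fixed index, a function whose quasiconvexity was discovered by \v{S}ver\'ak \cite{Sve92}.

\subsection{Our contributions}

Let $\xi$ be one of the three edges, $\eta$ its random dual, and $z$ an independent standard normal. Take the sign $+$ at an upper edge and $-$ at the lower Wishart edge, where we require $m>n$. We prove that for all $u\in\mR$ and $c>0$
\begin{align}
\tfrac12\,\mP(\pm\eta\geq u)&\;\leq\;\mP(\pm(\xi+z)\geq u)\;\leq\;\mP(\pm\eta\geq u),\label{eq:tail}\\
\tfrac12\,\cB(c)&\;\leq\;\mE e^{\pm c\xi}\;\leq\;\cB(c)\triangleq e^{-c^2/2}\,\mE e^{\pm c\eta}.\label{eq:mgf}
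\end{align}
The right inequalities are known, and $\cB(c)$ is the partially lifted RDT bound used in \cite{Sto26}. The left inequalities are our contribution. Integrating (\ref{eq:tail}) against $ce^{cu}du$ gives (\ref{eq:mgf}), so only (\ref{eq:tail}) needs proof.

\begin{itemize}
\item For an arbitrary additive deformation we prove more. The joint law of $\eta$ and the dual optimizer is at most twice the joint law of $\xi+z$ and the primal optimizer (Sections \ref{sec:max}, \ref{sec:min}, and \ref{sec:wig}).
\item We deduce an explicit lower tail rate for the smallest singular value of a signal-plus-noise matrix (Section \ref{sec:ldp}). We have not found this rate in the literature. For zero signal it reproduces the values in \cite{Sto26,KP10} (Section \ref{sec:agr}).
\item For the undeformed ensembles we prove (\ref{eq:tail}) and (\ref{eq:mgf}) on every nonzero closed convex cone (Section \ref{sec:cone}).
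\item We show that $\frac12$ is optimal in every dimension, and that for the Wigner edge the two extensions cannot be combined (Section \ref{sec:opt}).
\end{itemize}
The factor of two measures the loss in the comparison step. The Chernoff step that follows it in \cite{Sto26} is a separate matter, which we address at the exponential scale and for the lower edge in Section \ref{sec:ldp}.

\section{Reverse bounds for Wishart matrices}
\label{sec:wish}

Let $m\geq2$ and $n\geq1$, and let $\mS^n$ be the unit sphere in $\mR^n$. Throughout, $A\in\mR^{m\times n}$, $\g\in\mR^m$, $\h\in\mR^n$, and $z\in\mR$ are independent and have independent standard normal entries. Fix any $D\in\mR^{m\times n}$. The edges and their duals are
\begin{align*}
\xi^+&=\max_{\x\in\mS^n}\|(D+A)\x\|_2, & \eta^+&=\max_{\x\in\mS^n}\left(\|D\x+\g\|_2+\h^T\x\right),\\
\xi^-&=\min_{\x\in\mS^n}\|(D+A)\x\|_2, & \eta^-&=\min_{\x\in\mS^n}\left(\|D\x+\g\|_2+\h^T\x\right).
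\end{align*}
The setting of \cite{Sto26} is $D=0$, where $\eta^\pm=\|\g\|_2\pm\|\h\|_2$. On the manifold $\cM=\mS^n\times\mS^m$, of dimension $d=m+n-2$, define
\begin{equation}\label{eq:fields}
\cG_1(\x,\y)=\y^TD\x+\y^TA\x+z,\qquad \cG_0(\x,\y)=\y^TD\x+\g^T\y+\h^T\x .
\end{equation}
Then $\xi^++z$ and $\eta^+$ are the maxima of $\cG_1$ and $\cG_0$, while $\xi^-+z$ and $\eta^-$ are their $\min_\x\max_\y$ values. The Slepian--Gordon inequalities \cite{Sle62,Gor85} allow a common deterministic term, and they state that
\begin{equation}\label{eq:sg}
\mP(\pm(\xi^\pm+z)\geq u)\leq\mP(\pm\eta^\pm\geq u),\qquad u\in\mR .
\end{equation}
They remain valid when $\x$ is restricted to a nonempty closed subset of $\mS^n$.

\subsection{Wishart maximal eigenvalue reverse bound}
\label{sec:max}

\begin{theorem}\label{thm:max}
Let $m\geq 2$, $n\geq1$, and $D\in\mR^{m\times n}$. Let $p_0\in\cM$ be a measurable maximizer of $\cG_0$. Let $p_1\in\cM$ be the maximizer of $\cG_1$, which is almost surely unique up to sign, with the sign chosen by an independent fair coin. For every Borel set $E\subseteq\cM\times\mR$,
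\begin{equation}\label{eq:dom}
\mP\big((p_0,\eta^+)\in E\big)\leq 2\,\mP\big((p_1,\xi^++z)\in E\big).
\end{equation}
In particular, (\ref{eq:tail}) and (\ref{eq:mgf}) hold for $(\xi^+,\eta^+)$.
\end{theorem}

The idea is that $\cG_1$ has on average at least as many local maxima as $\cG_0$, at every location and height, and yet has only two in total. We need two tools. For a symmetric matrix $H$, let $\ind H$ be its number of negative eigenvalues, and set
\[
F_j(H)=|\det H|\,\mathbf 1\{\ind H=j\}.
\]
The index of a critical point is the index of its Hessian. For a field $Z$, let $\mathrm{Crt}_j(Z,E)$ count the critical points $p$ of index $j$ with $(p,Z(p))\in E$.

\begin{theorem}[Kac--Rice; {\cite[Theorems 6.2, 6.4 and Proposition 6.5]{AW09}}, applied in charts]\label{thm:kr}
Let $Z$ be a Gaussian field with smooth paths on a compact Riemannian manifold without boundary. Suppose that $(Z(p),\nabla Z(p))$ has a density $\rho_p$ for every $p$. Then almost surely all critical points of $Z$ are nondegenerate, and for every Borel $E$
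\[
\mE\,\mathrm{Crt}_j(Z,E)=\int_E\mE\left[F_j(\nabla^2Z(p))\,\middle|\,Z(p)=u,\ \nabla Z(p)=0\right]\rho_p(u,0)\,dp\,du .
\]
\end{theorem}

\begin{lemma}\label{lem:det}
Let $P$ and $Q$ be the coordinate projections onto index sets $I,J\subseteq\{1,\dots,d\}$. Let $N_0,N_1$ be centered Gaussian symmetric $d\times d$ matrices. Suppose that the tensor $T_{abkl}=\mE (N_1)_{ab}(N_1)_{kl}-\mE (N_0)_{ab}(N_0)_{kl}$ is
\begin{equation}\label{eq:T}
T_{abkl}=P_{ab}Q_{kl}+Q_{ab}P_{kl}+P_{ak}Q_{bl}+Q_{ak}P_{bl}+P_{al}Q_{bk}+Q_{al}P_{bk}.
\end{equation}
Then $\mE F_j(M+N_0)\leq\mE F_j(M+N_1)$ for every symmetric $M$ and every $j$.
\end{lemma}

\begin{proof}
Take $N_0$ and $N_1$ independent and put $H_t=M+\sqrt tN_1+\sqrt{1-t}N_0$. Let $f$ be a smooth function on symmetric matrices whose derivatives of order at most two grow at most polynomially. Gaussian integration by parts gives
\begin{equation}\label{eq:interp}
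\mE f(H_1)-\mE f(H_0)=\frac12\int_0^1\mE\,Lf(H_t)\,dt,
\end{equation}
where $Lf$ is the contraction of the Hessian of $f$ with $T$.

We record two facts about the determinant. First, $\partial^2\det H/\partial H_{ab}\partial H_{kl}$, computed on the space of all square matrices, changes sign when $b$ and $l$ are exchanged. The tensor (\ref{eq:T}) is symmetric in all four indices, so $L\det=0$.

Second, the gradient of $\det$ at a symmetric $H$ is the adjugate $B$ of $H$, and
\begin{equation}\label{eq:adj}
\sum_{a,b,k,l}T_{abkl}B_{ab}B_{kl}=\sum_{a\in I,\,k\in J}\left(6B_{ak}^2+2(B_{aa}B_{kk}-B_{ak}^2)\right)\geq \pi(H)\det H
\end{equation}
for a polynomial $\pi$. Indeed, for $a\neq k$, Jacobi's identity says that $B_{aa}B_{kk}-B_{ak}^2$ is $\det H$ times the minor of $H$ with rows and columns $a,k$ removed. For $a=k$ it is zero.

Fix a smooth convex function $\vartheta$ with $\vartheta=0$ on $(-\infty,1]$ and $\vartheta'=1$ on $[2,\infty)$. For $\epsilon>0$ put
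\[
f_\epsilon(H)=\epsilon\,\vartheta(|\det H|/\epsilon)\,\mathbf 1\{\ind H=j\}.
\]
This function is smooth, since it vanishes near the singular matrices and the index is locally constant elsewhere. The chain rule, $L\det=0$, and (\ref{eq:adj}) give
\[
Lf_\epsilon(H)\geq\frac{\vartheta''(|\det H|/\epsilon)}{\epsilon}\,\pi(H)\det H\;\mathbf 1\{\ind H=j\}
\geq-2\|\vartheta''\|_\infty|\pi(H)|\,\mathbf 1\{\epsilon\leq|\det H|\leq2\epsilon\}.
\]
As $\epsilon\to0$, the right side tends to zero at every $H$ and is dominated by a fixed multiple of $|\pi|$. Also $0\leq f_\epsilon\leq|\det|$ and $f_\epsilon\to F_j$ pointwise. Dominated convergence in (\ref{eq:interp}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
The fields (\ref{eq:fields}) treat $\x$ and $\y$ symmetrically, so we may assume $m\geq n$.

\emph{Step 1: comparing the counts.} Fix $p=(\x,\y)$ and write $\psi(p)=\y^TD\x$. A tangent vector at $p$ is a pair $(\bv,\bw)$ with $\bv\perp\x$ and $\bw\perp\y$. Along the corresponding geodesic, the value and the first two derivatives of $\cG_i-\psi$ are
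\[
\begin{array}{llll}
i=1:\quad& \y^TA\x+z,\quad & \y^TA\bv+\bw^TA\x,\quad & 2\bw^TA\bv-(\y^TA\x)(\|\bv\|_2^2+\|\bw\|_2^2),\\[3pt]
i=0:& \g^T\y+\h^T\x,\quad & \h^T\bv+\g^T\bw, & -(\h^T\x)\|\bv\|_2^2-(\g^T\y)\|\bw\|_2^2 .
\end{array}
\]
In both rows the value is $\cN(0,2)$, and the gradient is a standard normal vector independent of the value and the Hessian. So the two fields have the same density $\rho_p$.

Put $z_1=(\y^TA\x-z)/2$ and $z_0=(\h^T\x-\g^T\y)/2$. Each has variance $\frac12$ and is independent of the corresponding value. Given $\cG_i(p)=u$ and $\nabla\cG_i(p)=0$, the Hessian is therefore distributed as $M+N_i$. Here $M=\nabla^2\psi(p)-\frac12(u-\psi(p))I_d$, and $N_1,N_0$ are the matrices of the quadratic forms
\[
2\bw^TA\bv-z_1(\|\bv\|_2^2+\|\bw\|_2^2)\qquad\mbox{and}\qquad -z_0(\|\bv\|_2^2-\|\bw\|_2^2).
\]
At tangent vectors $(\bv,\bw)$ and $(\bv',\bw')$, the covariances of these two forms differ by
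\[
4(\bv^T\bv')(\bw^T\bw')+\|\bv\|_2^2\|\bw'\|_2^2+\|\bw\|_2^2\|\bv'\|_2^2 .\]
By polarization this is (\ref{eq:T}), with $P$ and $Q$ the projections onto the $\bv$ and $\bw$ coordinates. Theorem \ref{thm:kr} and Lemma \ref{lem:det} now give
\begin{equation}\label{eq:count}
\mE\,\mathrm{Crt}_j(\cG_0,E)\leq\mE\,\mathrm{Crt}_j(\cG_1,E)\qquad\mbox{for all $j$ and $E$.}
\end{equation}

\emph{Step 2: the primal critical points.} Almost surely, $X=D+A$ has singular values $\sigma_1>\dots>\sigma_n>0$. A critical point of $\cG_1$ satisfies $X\x=\lambda\y$ and $X^T\y=\lambda\x$, and has height $\lambda+z$. Hence $\lambda=\pm\sigma_k$ for some $k$, and each of these $2n$ values gives one antipodal pair of points. The Hessian is the form $2\bw^TX\bv-\lambda(\|\bv\|_2^2+\|\bw\|_2^2)$. Its eigenvalues are $-\lambda\pm\sigma_l$ for $l\neq k$, together with $-\lambda$ repeated $m-n$ times. The index is thus
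\begin{equation}\label{eq:index}
m+n-1-k\quad\mbox{if }\lambda=\sigma_k,\qquad\qquad k-1\quad\mbox{if }\lambda=-\sigma_k .
\end{equation}
Since $m\geq2$, the only critical points of index $d=m+n-2$ are $\pm p_1$. For $j=d$, the right side of (\ref{eq:count}) therefore equals the right side of (\ref{eq:dom}).

\emph{Step 3: the dual optimizer.} The point $p_0$ is almost surely a nondegenerate maximum, so it has index $d$. For $j=d$, the left side of (\ref{eq:count}) is therefore at least the left side of (\ref{eq:dom}). This proves (\ref{eq:dom}). The choice $E=\cM\times[u,\infty)$ and (\ref{eq:sg}) give (\ref{eq:tail}).
\end{proof}

\begin{remark}
By (\ref{eq:dom}), twice the primal law minus the dual law is a probability measure. The two problems can thus be coupled so that, with probability at least $\frac12$, they have exactly the same optimizer and $\xi^++z=\eta^+$.
\end{remark}

\subsection{Wishart minimal eigenvalue reverse bound}
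\label{sec:min}

The lower edge is a saddle value. Since (\ref{eq:count}) holds for every index, the same argument applies.

\begin{theorem}\label{thm:min}
Let $m>n\geq1$ and $D\in\mR^{m\times n}$. Let $p_0$ and $p_1$ be measurable optimal pairs for $\min_\x\max_\y\cG_0$ and $\min_\x\max_\y\cG_1$, with the sign of $p_1$ chosen by an independent fair coin. For every Borel set $E\subseteq\cM\times\mR$,
\[
\mP\big((p_0,\eta^-)\in E\big)\leq 2\,\mP\big((p_1,\xi^-+z)\in E\big).
\]
In particular, (\ref{eq:tail}) and (\ref{eq:mgf}) hold for $(\xi^-,\eta^-)$.
\end{theorem}

\begin{proof}
Because $m>n$, (\ref{eq:index}) shows that the only critical points of $\cG_1$ of index $m-1$ are those with $\lambda=\sigma_n$. These are $\pm p_1$.

Almost surely $\g$ lies outside the range of $D$. The inner maximizer $\y(\x)=(D\x+\g)/\|D\x+\g\|_2$ is then unique and smooth in $\x$, and $p_0=(\x_0,\y(\x_0))$ is a critical point of $\cG_0$. The $\y\y$ block of its Hessian is $-\|D\x_0+\g\|_2I_{m-1}$. The Schur complement of this block is the Hessian of $\x\mapsto\cG_0(\x,\y(\x))$ at its minimizer $\x_0$, so it is positive semidefinite. Hence $p_0$ has index $m-1$. Apply (\ref{eq:count}) with $j=m-1$. The choice $E=\cM\times(-\infty,-u]$ and (\ref{eq:sg}) give (\ref{eq:tail}).
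\end{proof}

\subsection{Deformed Wishart minimal eigenvalue LDP}
\label{sec:ldp}

With Theorem \ref{thm:min}, a computation on the dual yields a two-sided large deviations result. No information on the spectrum of $D+A$ is needed.

\begin{theorem}\label{thm:ldp}
Let $n\to\infty$ with $m/n\to\alpha>1$, and let $t_1,\dots,t_n$ be the eigenvalues of $D^TD/n$. Assume that they are uniformly bounded, that their empirical distribution $\nu_n$ converges weakly to $\nu$, and that $\min_it_i\to\ell$. Set
\begin{equation}\label{eq:GK}
G(\omega)=\int\frac{d\nu(t)}{t-\omega}\quad(\omega<\ell),\qquad K(y)=\sup\{\omega<\ell:G(\omega)\leq y\}\quad(y>0).
\end{equation}
Then for every $u>0$,
\begin{equation}\label{eq:rate}
-\lim_{n\to\infty}\frac{\log\mP(\xi^-\leq u\sqrt n)}{n}=\zeta(u)\triangleq\frac12\int_1^\infty\left(\frac{(\alpha-1)\tau+K(1-1/\tau)}{\tau^2}-u^2\right)_+d\tau .
\end{equation}
This is also the exponent obtained by optimizing the RDT bound $\cB(c\sqrt n)e^{cnu}$ over $c>0$.
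\end{theorem}

The number $\ell$ may lie strictly below the support of $\nu$, so outliers are allowed. The next lemma evaluates the dual. Large deviations of spherical quadratic problems of this kind were studied in \cite{DZ15}; we prove the version we need.

\begin{lemma}\label{lem:trs}
Fix $c>0$. Let $\kappa_i\in\mR$ and $s_i>0$ be uniformly bounded, and let $r_i\sim\cN(0,s_i/n)$ be independent, $1\leq i\leq n$. Put
\[
U=\max_{\x\in\mS^n}\Big(\br^T\x-\frac12\sum_i\kappa_ix_i^2\Big),\qquad
f_n(a)=-\frac{ca}2-\frac1{2n}\sum_i\log\Big(1-\frac{cs_i}{\kappa_i-a}\Big),
\]
where $a<a_*=\min_i(\kappa_i-cs_i)$. Then $\frac1n\log\mE e^{cnU}=\min f_n+o(1)$, and the minimizer of $f_n$ stays bounded.
\end{lemma}

\begin{proof}
Let $w_i=r_i/(\kappa_i-a)$ and $U_a=-\frac a2+\frac12\sum_i r_iw_i$. For $\x\in\mS^n$,
\begin{equation}\label{eq:square}
\br^T\x-\frac12\sum_i\kappa_ix_i^2=U_a-\frac12\sum_i(\kappa_i-a)(x_i-w_i)^2 .
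\end{equation}
So $U\leq U_a$, and $\mE e^{cnU_a}=e^{nf_n(a)}$ gives the upper bound.

The function $f_n$ diverges at both ends of its domain. Its minimizer $a$ satisfies
\begin{equation}\label{eq:stat}
\sum_i\frac{s_i}{n(\kappa_i-a)(\kappa_i-a-cs_i)}=1 .
\end{equation}
This implies $(a_*-a)^2\leq\max_is_i$, so $a$ is bounded. Tilt the law of $\br$ by $e^{cnU_a}$. The $w_i$ become independent centered normals whose variances are the summands in (\ref{eq:stat}).

For $\epsilon\in(0,1)$, we claim that $|\|\bw\|_2^2-1|\leq\epsilon$ has tilted probability at least some $\delta(\epsilon)>0$. If all the variances are at most $\epsilon^2/4$, this follows from Chebyshev's inequality. Otherwise, say $w_1$ has variance in $[\epsilon^2/4,1]$. By Markov's inequality, $S=\sum_{i\geq2}w_i^2\leq1+\epsilon/2$ with probability at least $\epsilon/3$. Given such an $S$, the probability that $w_1^2\in[1+\epsilon/2-S,\,1+\epsilon-S]\subset[0,2]$ is bounded below in terms of $\epsilon$. This proves the claim.

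On that event, (\ref{eq:square}) with $\x=\bw/\|\bw\|_2$ gives $U\geq U_a-O(\epsilon^2)$. Hence $\mE e^{cnU}\geq\delta(\epsilon)e^{n(f_n(a)-O(\epsilon^2))}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
\emph{Step 1: exponential moments.} Fix $c>0$. For $b>0$ let
\[
\eta_b=\min_{\x\in\mS^n}\left(\frac b2+\frac{\|D\x+\g\|_2^2}{2bn}+\frac{\h^T\x}{\sqrt n}\right),\qquad\theta=\frac b{b+c}\in(0,1).
\]
In an eigenbasis of $D^TD$ we have $\eta_b=\frac b2+\frac{\|\g\|_2^2}{2bn}-U$, with $\kappa_i=t_i/b$ and $\br=-(\h+D^T\g/b)/\sqrt n$. The factor $e^{-c\|\g\|_2^2/(2b)}$ has mean $\theta^{m/2}$, and tilting by it makes $\g\sim\cN(0,\theta I_m)$. After this tilt, Lemma \ref{lem:trs} applies with $s_i=1+\theta t_i/b^2$.

Substitute $\omega=(a+c)(b+c)$ and put $\omega'=ab=\theta\omega-bc$. Then
\[
1-\frac{cs_i}{\kappa_i-a}=\theta\,\frac{t_i-\omega}{t_i-\omega'},\qquad c^2+c(a+b)=\omega-\omega' .
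\]
Define $V(\omega)=\omega+\int\log(t-\omega)\,d\nu(t)$ for $\omega\leq\ell$, allowing $V(\ell)=-\infty$. Since $bc=c^2\theta/(1-\theta)$, we obtain
\begin{equation}\label{eq:Psi}
\lim_{n\to\infty}\frac{\log\mE e^{-cn\eta_b}}n-\frac{c^2}2=\Psi(c,\theta)\triangleq\min_{\omega\leq\ell}\frac12\left((\alpha-1)\log\theta+V\Big(\theta\omega-\frac{c^2\theta}{1-\theta}\Big)-V(\omega)\right).
\end{equation}
We justify the passage to the limit. The upper bound follows from convergence at each fixed $\omega<\ell$. For the lower bound, pass to a subsequence along which the finite $n$ minimizers $\omega_n$ converge to some $\omega_*\leq\ell$. The term involving $\omega'$ converges, because $\theta\omega_*-bc\leq\ell-bc$. For $\delta>0$ and large $n$,
\[
\int\log(t-\omega_n)\,d\nu_n\leq\int\log(t-\omega_*+\delta)\,d\nu_n .
\]
Letting $n\to\infty$ and then $\delta\downarrow0$ proves (\ref{eq:Psi}).

For $r\geq0$ we have $r\leq\frac b2+\frac{r^2}{2b}$, and the right side is at most $r+\epsilon$ when $r\leq b\leq r+\epsilon$. Therefore
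\[
\sup_{b>0}\mE e^{-cn\eta_b}\leq\mE e^{-c\sqrt n\eta^-}\leq e^{cn\epsilon}\sum_{b\in\{\epsilon,2\epsilon,\dots\}}\mE e^{-cn\eta_b}.
\]
Since $\eta_b\geq b/2-\|\h\|_2/\sqrt n$, the terms with $b>b_0$ sum to at most $e^{n(O(1)-cb_0/2)}$, which is negligible for large $b_0$. Let $\epsilon\to0$ and use \emph{both} inequalities in (\ref{eq:mgf}), which hold by Theorem \ref{thm:min}. This gives
\begin{equation}\label{eq:Lambda}
\Lambda(c)\triangleq\lim_{n\to\infty}\frac{\log\mE e^{-c\sqrt n\xi^-}}n=\lim_{n\to\infty}\frac{\log\cB(c\sqrt n)}n=\sup_{0<\theta<1}\Psi(c,\theta).
\end{equation}
The function $\Lambda$ is convex, and it is nonincreasing because $\xi^-\geq0$. Jensen's inequality and $\mE\xi^-=O(\sqrt n)$ give $\Lambda(0+)=0=\Lambda(0)$.

\emph{Step 2: differentiability.} The objective in (\ref{eq:Psi}) has the form of $f_n$, with the sum replaced by an integral. It is therefore strictly convex in $\omega$, and it tends to $+\infty$ as $\omega\to-\infty$, locally uniformly in $(c,\theta)$. Its only possibly singular term, $-V(\omega)$, is lower semicontinuous and does not involve $(c,\theta)$. So the minimizer is unique and depends continuously on $(c,\theta)$. By the envelope theorem, $\Psi$ is $C^1$, and its derivatives are computed with $\omega$ held fixed.

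The choice $\omega=-1$ shows that $\Psi\to-\infty$ as $\theta\to0$ or $\theta\to1$, locally uniformly in $c$. The supremum in (\ref{eq:Lambda}) is thus attained, and each one-sided derivative of $\Lambda$ equals $\partial_c\Psi$ at some maximizer. We show that all maximizers give the same value.

Take a maximizer $\theta$, with its associated $b$, $\omega$, and $\omega'$. Put $q=V'(\omega')=1-G(\omega')<1$ and $\sigma=bq$. Then $\partial_c\Psi=-\sigma$, so $\sigma\geq0$ because $\Lambda$ is nonincreasing. The condition $\partial_\theta\Psi=0$ reads
\begin{equation}\label{eq:crit}
\alpha-1=\theta q\left((b+c)^2-\omega\right)=q\left(b^2-\omega'\right).
\end{equation}
In particular $q\neq0$, so $0<\sigma<b$. Optimality of $\omega$ says that either $G(\omega)=1-\theta q$, or $\omega=\ell$ and $G(\ell-)\leq1-\theta q$. In both cases $\omega=K(1-\theta q)$. Also $\omega'=K(1-q)$. Since $q=\sigma/b$ and $\theta q=\sigma/(b+c)$, equation (\ref{eq:crit}) says that $b$ and $b+c$ are both zeros of
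\[
R_\sigma(\beta)=\frac{(\alpha-1)\beta}\sigma+K\Big(1-\frac\sigma\beta\Big)-\beta^2,\qquad\beta>\sigma .
\]

The function $G$ is increasing and convex, so $K$ is nondecreasing and concave, with $K(0+)=-\infty$. Hence $R_\sigma$ is strictly concave and tends to $-\infty$ at both ends of its domain. Let $w(\sigma)$ be the length of the possibly empty interval $\{R_\sigma\geq0\}$. We have shown that $w(\sigma)=c$.

Finally, $R_\sigma(\beta)$ is strictly decreasing in $\sigma$. So $w$ is nonincreasing, and strictly decreasing where it is positive. Thus $c$ determines $\sigma=\sigma(c)$, and $\Lambda$ is differentiable on $(0,\infty)$ with $\Lambda'(c)=-\sigma(c)$. Being convex, it is $C^1$ there.

\emph{Step 3: the tail.} Fix $u>0$ and let $c=w(u)\geq0$. If $c>0$, then $\sigma(c)=u$. Markov's inequality gives
\[
\limsup_{n\to\infty}\frac1n\log\mP(\xi^-\leq u\sqrt n)\leq\inf_{c'>0}\left(\Lambda(c')+c'u\right)\leq\Lambda(c)+cu .
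\]
For $c'>c$ we have $\sigma(c')<u$. Since $\Lambda$ is differentiable at $c'$, the variable $\xi^-/\sqrt n$ converges in probability to $\sigma(c')$ under the law tilted by $e^{-c'\sqrt n\xi^-}$. Undoing the tilt shows that the corresponding $\liminf$ is at least $\Lambda(c')+c'\sigma(c')$. Letting $c'\downarrow c$, the two bounds agree. The rate is therefore the optimized RDT exponent, and it equals
\[
-\Lambda(c)-cu=\int_0^c(\sigma(c')-u)\,dc'=\int_u^\infty w(\sigma)\,d\sigma .
\]
Put $\beta=\sigma\tau$. Then $R_\sigma(\beta)\geq0$ means $\sigma^2\tau^2\leq(\alpha-1)\tau+K(1-1/\tau)$, and $d\beta\,d\sigma=\sigma\,d\tau\,d\sigma$. Integrating first in $\sigma$ gives (\ref{eq:rate}).
\end{proof}

\subsection[]{Agreement with results from \cite{Sto26,KP10}}
\label{sec:agr}

For $D=0$ we have $K(y)=-1/y$, and the fraction in (\ref{eq:rate}) is $\frac\alpha\tau-\frac1{\tau-1}$. Let $0<u<\sqrt\alpha-1$, and let $\tau_-<\tau_+$ be the roots of $u^2\tau^2-(u^2+\alpha-1)\tau+\alpha=0$. The rate and the optimal lifting parameter are
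\begin{equation}\label{eq:closed}
\zeta(u)=\frac\alpha2\log\frac{\tau_+}{\tau_-}-\frac12\log\frac{\tau_+-1}{\tau_--1}-\frac{u^2}2(\tau_+-\tau_-),\qquad w(u)=u(\tau_+-\tau_-).
\end{equation}
This case is known, and we use it only as a check. Table \ref{tab:agr} compares (\ref{eq:closed}) with the numerically optimized parameter $\hat c_3$ and rate $\zeta_l$ in \cite[Table 2]{Sto26}, which are matched there to \cite{KP10}.

\begin{table}[h]
\caption{Lower Wishart edge, $D=0$, $\alpha=4$}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||c||c|c|c||}\hline\hline
$u$ & $0.2$ & $0.5$ & $0.8$\\ \hline\hline
$w(u)$ from (\ref{eq:closed}) & $14.6642$ & $5.1235$ & $2.1685$\\ \hline
$\hat c_3$ from \cite{Sto26} & $14.6642$ & $5.1235$ & $2.1685$\\ \hline\hline
$\zeta(u)$ from (\ref{eq:closed}) & $3.8850$ & $1.3161$ & $0.2672$\\ \hline
$\zeta_l(u)$ from \cite{Sto26} & $3.8850$ & $1.3161$ & $0.2672$\\ \hline\hline
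\end{tabular}
\label{tab:agr}
\end{table}

\section{Reverse bound for Wigner matrices}
\label{sec:wig}

Now let $A$ be $n\times n$, let $\bar W=\frac12(A+A^T)$, and let $D$ be any symmetric $n\times n$ matrix. On $\mS^n$ define
\[
\bar\cG_1(\x)=\x^T(D+\bar W)\x+z,\qquad\bar\cG_0(\x)=\x^TD\x+\sqrt2\,\h^T\x .
\]
Let $\bar\xi=\lambda_{\max}(D+\bar W)$ and $\bar\eta=\max\bar\cG_0$. The two fields have equal means, and their covariances differ by $(1-\x^T\x')^2$. Slepian's inequality thus gives the upper edge case of (\ref{eq:sg}) for $(\bar\xi,\bar\eta)$, also on closed subsets of $\mS^n$.

\begin{theorem}\label{thm:wig}
Let $n\geq1$ and let $D$ be symmetric. Let $\x_0$ be a measurable maximizer of $\bar\cG_0$. Let $\x_1$ be the top unit eigenvector of $D+\bar W$, with its sign chosen by an independent fair coin. For every Borel set $E\subseteq\mS^n\times\mR$,
\[
\mP\big((\x_0,\bar\eta)\in E\big)\leq2\,\mP\big((\x_1,\bar\xi+z)\in E\big).
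\]
In particular, (\ref{eq:tail}) and (\ref{eq:mgf}) hold for $(\bar\xi,\bar\eta)$.
\end{theorem}

\begin{proof}
Let $\psi(\x)=\x^TD\x$. In a direction $\bv\perp\x$, the value and the first two derivatives of $\bar\cG_i-\psi$ are
\[
\begin{array}{llll}
i=1:\quad&\x^T\bar W\x+z,\quad&2\bv^T\bar W\x,\quad&2\bv^T\bar W\bv-2(\x^T\bar W\x)\|\bv\|_2^2,\\[3pt]
i=0:&\sqrt2\,\h^T\x,&\sqrt2\,\h^T\bv,&-\sqrt2(\h^T\x)\|\bv\|_2^2 .
\end{array}
\]
In both rows the value is $\cN(0,2)$, and the gradient is $\cN(0,2I_{n-1})$ and independent of the value and the Hessian. Given $\bar\cG_i(\x)=u$ and $\nabla\bar\cG_i(\x)=0$, the Hessian is distributed as $M+N_i$ with $M=\nabla^2\psi(\x)-(u-\psi(\x))I_{n-1}$. Here $N_0=0$, and $N_1$ is the matrix of the form
\[
2\bv^T\bar W\bv-(\x^T\bar W\x-z)\|\bv\|_2^2 .
\]
This form has covariance $4(\bv^T\bv')^2+2\|\bv\|_2^2\|\bv'\|_2^2$, which is (\ref{eq:T}) with $P=Q=I_{n-1}$. So (\ref{eq:count}) holds for $\bar\cG_0$ and $\bar\cG_1$. (For $n=1$ both points of $\mS^1$ count as critical points of index $0$, and (\ref{eq:count}) is an equality.) Almost surely the spectrum of $D+\bar W$ is simple, so the critical points of $\bar\cG_1$ of index $n-1$ are exactly $\pm\x_1$. The point $\x_0$ almost surely has index $n-1$ for $\bar\cG_0$, and the theorem follows.
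\end{proof}

\section{Reverse bounds on convex cones}
\label{sec:cone}

Take $D=0$, and let $C\neq\{0\}$ be a closed convex cone in $\mR^n$. For each of the three edges, define $\xi_C$ and $\eta_C$ by restricting $\x$ to $C\cap\mS^n$. The primal may now have more than two local optima, so a second argument is needed.

\begin{theorem}\label{thm:cone}
For every nonzero closed convex cone $C\subseteq\mR^n$, inequalities (\ref{eq:tail}) and (\ref{eq:mgf}) hold for $(\xi_C^+,\eta_C^+)$ when $m\geq2$, for $(\xi_C^-,\eta_C^-)$ when $m>n$, and for $(\bar\xi_C,\bar\eta_C)$.
\end{theorem}

We recall standard facts about a polyhedral cone $C$ with polar $C^\circ$; see \cite{ALMT14,MT14}. For a face $F$ with linear span $L$, let $F^\diamond=C^\circ\cap L^\perp$. Write $\Pi$ for Euclidean projection. Then $\Pi_C\h$ lies in the relative interior of $F$ exactly when $\Pi_L\h$ does and $\Pi_{L^\perp}\h\in F^\diamond$. In that case $\Pi_C\h=\Pi_L\h$. The angles and the intrinsic volumes are
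\[
\beta_F=\mP(\Pi_L\h\in F),\qquad\gamma_F=\mP(\Pi_{L^\perp}\h\in F^\diamond),\qquad v_k=\sum_{\dim F=k}\beta_F\gamma_F ,
\]
and $\sum_{k=0}^nv_k=1$.

The next lemma is an analogue for quadratic forms of the interlacing inequality in \cite{ALMT14}. Its proof uses the classical solvability of strictly copositive complementarity problems \cite{CPS92}.

\begin{lemma}\label{lem:cone}
Let $C\neq\{0\}$ be polyhedral. Let $M$ be a random symmetric matrix whose law is invariant under orthogonal conjugation, and let $M_k$ be its leading $k\times k$ block. Suppose that the law of each $\lambda_{\max}(M_k)$ has no atoms. Then for every $t\in\mR$,
\[
\mP\Big(\max_{\x\in C\cap\mS^n}\x^TM\x\geq t\Big)\geq\sum_{k=1}^nv_k\,\mP(\lambda_{\max}(M_k)\geq t).
\]
\end{lemma}

\begin{proof}
We bound the complementary event by a first moment. Let $B=tI_n-M$, and let $\h$ be independent of $M$. For a face $F$ with span $L$, let $B_L$ be the compression of $B$ to $L$. When $B_L\succ0$, put $\x_F=B_L^{-1}\Pi_L\h\in L$, so that $\h-B\x_F\in L^\perp$. Define
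\[
\Omega_F=\{B_L\succ0,\ \x_F\in F,\ \h-B\x_F\in F^\diamond\}.
\]
For $L=\{0\}$ the condition $B_L\succ0$ is vacuous.

Suppose the maximum in the lemma is less than $t$. Then $\frac12\x^TB\x-\h^T\x$ is coercive on $C$, so it attains its minimum at a point $\x$ in the relative interior of some face $F$. The optimality conditions give $\h-B\x\in F^\diamond$ and $B_L\succeq0$. By the absence of atoms, almost surely $B_L\succ0$. Hence $\x=\x_F$ and $\Omega_F$ occurs.

The law of $(B,\h)$ is invariant under the group $O(L)\times O(L^\perp)$. This action preserves the event $B_L\succ0$, and it rotates $\x_F$ and $\h-B\x_F$ separately. Each of these vectors is almost surely nonzero unless its ambient space is $\{0\}$. Averaging over the group gives $\mP(\Omega_F)=\beta_F\gamma_F\,\mP(B_L\succ0)$. Summing over faces,
\[
\mP\Big(\max_{\x\in C\cap\mS^n}\x^TM\x<t\Big)\leq v_0+\sum_{k=1}^nv_k\,\mP(\lambda_{\max}(M_k)<t).
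\]
Subtract both sides from $1=\sum_kv_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cone}]
Only the left inequality in (\ref{eq:tail}) needs proof. First let $C$ be polyhedral. Write $\xi_k,\eta_k$ for the undeformed, unrestricted quantities with $n$ replaced by $k$.

Apply Lemma \ref{lem:cone} to $M=A^TA$, $-A^TA$, or $\bar W$. It shows that $\mP(\pm\xi_C\geq t)\geq\sum_{k\geq1}v_k\mP(\pm\xi_k\geq t)$ for all $t\in\mR$. For the singular values, the levels not reached by taking square roots are trivial. Conditioning on $z$ gives
\begin{equation}\label{eq:coneprimal}
\mP(\pm(\xi_C+z)\geq u)\geq\sum_{k=1}^nv_k\,\mP(\pm(\xi_k+z)\geq u).
\end{equation}

Next let $\phi=\max_{\x\in C\cap\mS^n}\h^T\x$. The duals are distributed as $\|\g\|_2\pm\phi$ and $\sqrt2\phi$. With probability $v_k$, the point $\Pi_C\h$ lies in the relative interior of a $k$-dimensional face. For $k\geq1$, on this event $\phi=\|\Pi_C\h\|_2$ has the law of a chi variable $\chi_k$.

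On the remaining event $\h\in C^\circ$, almost surely $\h$ is interior to $C^\circ$ and $\phi<0$. A linear function has no negative local maximum on a great circle. So a maximizer $\x$ spans an extreme ray $F$ of $C$, and optimality gives $\h-(\h^T\x)\x\in F^\diamond$. A ray has $\beta_F=\frac12$. For a Borel set $S\subseteq\mR$, this event therefore contributes at most $2v_1\mP(z\in S,z<0)$ to $\mP(\phi\in S)$. Since $v_1\mP(\chi_1\in S)=2v_1\mP(z\in S,z>0)$, we get
\[
\mP(\phi\in S)\leq2v_1\mP(z\in S)+\sum_{k=2}^nv_k\,\mP(\chi_k\in S).
\]
Replacing $\phi$ by $z$ in any of the three duals gives exactly the law of $\xi_1+z$. Replacing it by $\chi_k$ gives the law of $\eta_k$, which is at most twice that of $\xi_k+z$ by Theorems \ref{thm:max}, \ref{thm:min}, and \ref{thm:wig}. Hence
\[
\mP(\pm\eta_C\geq u)\leq2\sum_{k=1}^nv_k\,\mP(\pm(\xi_k+z)\geq u).
\]
Together with (\ref{eq:coneprimal}), this proves the polyhedral case.

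For general $C$, let $C_j\subseteq C$ be generated by the first $j$ points of a dense sequence in $C\cap\mS^n$. Then $\pm\xi_{C_j}\leq\pm\xi_C$ and $\pm\eta_{C_j}\uparrow\pm\eta_C$. For $u'<u$ it follows that $\mP(\pm\eta_C\geq u)\leq2\,\mP(\pm(\xi_C+z)\geq u')$. Let $u'\uparrow u$.
\end{proof}

\section{Optimality}
\label{sec:opt}

\begin{theorem}\label{thm:opt}
(i) Let $D=0$, and fix any dimensions allowed in Theorems \ref{thm:max}, \ref{thm:min}, and \ref{thm:wig}. For each of the three unrestricted edges, $\mE e^{\pm c\xi}/\cB(c)\to\frac12$ as $c\to\infty$.

(ii) There are symmetric $n\times n$ matrices $D_n$ such that the deformed Wigner edge restricted to the cone $\mR^n_+$ satisfies $\mE e^{\xi}/\cB(1)\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
(i) The primal objectives are even in $\x$, so $\xi$ does not change when $\x$ is restricted to $\{x_n\geq0\}$. On this half-sphere, $\max\h^T\x$ equals $\|\h\|_2$ if $h_n\geq0$, and is at most $\|(h_1,\dots,h_{n-1})\|_2$ otherwise. Apply the Slepian--Gordon bound on the half-sphere and the reverse bound on the whole sphere. With $\chi_0=0$,
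\[
\frac12\leq\frac{\mE e^{\pm c\xi}}{\cB(c)}\leq\frac12\left(1+\frac{\mE e^{c'\chi_{n-1}}}{\mE e^{c'\chi_n}}\right),
\]
where $c'=c$ for the Wishart edges and $c'=\sqrt2c$ for the Wigner edge. The last quotient tends to zero. This is clear for $n=1$. For $n\geq2$, the ratio of the two chi densities at $r$ is a constant times $1/r$, and bounded $r$ contributes negligibly as $c'\to\infty$.

(ii) Let $D=-\kappa(\mathbf 1\mathbf 1^T-I_n)$ with $\kappa>0$. On $\mR^n_+\cap\mS^n$ we have $\x^TD\x\leq0$, with equality only at the coordinate vectors. As $\kappa\to\infty$, the primal decreases to $\max_iA_{ii}$ and the dual to $\sqrt2\max_ih_i$, and their exponential moments converge. With $s=\sqrt{2\log n}\geq1$, Jensen's inequality gives
\[
\mE e^{\max_iA_{ii}}\leq(ne^{s^2/2})^{1/s}=e^{\sqrt{2\log n}},\qquad
\mE e^{\sqrt2\max_ih_i}\geq e^{\sqrt2\,\mE\max_ih_i}=e^{(2-o(1))\sqrt{\log n}} .
\]
The ratio tends to zero. It remains to take $\kappa=\kappa_n$ large enough.
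\end{proof}

The limit in (ii) is the undeformed problem on the set of coordinate vectors. So convexity cannot be dropped from the Wigner case of Theorem \ref{thm:cone} either.

\section{Conclusion}

The agreement observed in \cite{Sto26} reflects an inequality that holds in finite dimensions. The primal and dual fields have the same first order statistics at each point, and the primal has at least as many critical points of each index on average. A spectral edge is attained at only two of them. The partially lifted RDT bound on exponential moments is therefore within a factor of two of the truth for every additive deformation (with $m>n$ at the lower edge), and this factor is optimal. A first moment argument over faces extends the undeformed bounds to all convex cones.

We have not treated general population covariances. There the auxiliary variable $z$ enters with a nonconstant coefficient, and the primal critical points are no longer singular vectors. The lower edge with $m\leq n$ and cone constraints on both $\x$ and $\y$ are also left open.

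\end{document}
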